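\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\paradot#1{\par\medskip\noindent{\bf\boldmath #1.}}
\newenvironment{proof}[1][Proof]{\paradot{#1}}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\medskip}
\def\eps{\varepsilon}
\def\Y{{\cal Y}}
\def\X{{\cal X}}
\def\CC{{\cal C}}
\def\EE{\mathbb{E}}
\def\ind{\mathbf{1}}
\def\Cost{\mbox{\sl Cost}}
\def\OCost{\mbox{\sl OCost}}
\def\pen{\mathit{pen}}
\def\dist{\mathrm{dist}}

\begin{document}

\title{\bf\Large\hrule height5pt \vskip 4mm
Consistency of Feature Markov Processes\\ over Infinite Classes of Maps
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
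We study the choice of a finite state summary of the past by penalized
maximum likelihood, when there are infinitely many candidates and
possibly none is correct. Hutter and Sunehag proved consistency for
finite classes of bounded-memory machines. We extend this to arbitrary
classes and to all finite-state or $\beta$-mixing sources, and we
determine the required penalty up to a constant factor. In particular,
a penalty $f(k)\log n$ for $k$ states and $n$ observations is consistent
for every class if and only if $f(k)/k^2\to\infty$. For machines of
unbounded memory and finite-state sources the exact condition is that
$f$ grows faster than every exponential. We also find the minimax rate
of selection and discuss side information.
\def\contentsname{\centering\normalsize Contents}
{\parskip=-2ex\tableofcontents}
\end{abstract}

\newpage
\section{Introduction}\label{sec:Intro}

A forecaster with finite memory has to decide what to remember. Can this
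decision be learned from one long sequence? How many states can be
afforded after $n$ observations? These questions arise in time series
prediction and in feature reinforcement learning \cite{Hut09}, where the
available summaries of the past are seldom exactly right.

Hutter and Sunehag \cite{HS10} choose a map $\Phi$ from histories to
states by minimizing a penalized negative log-likelihood, called $\Cost$.
The quality of a map is the long term cross-entropy $H(\Phi)$ of its
limiting parameters. Their main theorem concerns a finite class of maps
given by finite state machines (FSMs) of bounded memory, and data sampled
from such a machine. It says that any sublinear penalty eventually
selects a best map of the class. Their extension to countable classes is
conditional, since it assumes that all large models are eventually
rejected.

Our goal is to find the penalties that work for every class. We ask for
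three things:
\begin{enumerate}
\item The cross-entropy of the selected map should tend to the infimum
over the class.
\item If the infimum is attained, a best map should eventually be
selected, preferably a smallest one.
\item Neither guarantee should require that the class contains the truth.
\end{enumerate}

For bounded-memory machines with $k$ states we show that a penalty of
order $k\sqrt{n\log k}$, capped at order $n$, is necessary and sufficient
for the first property. A further term of order $\sqrt{kn\log\log n}$
gives eventual selection of a best map from finite-state data. The
reason for the leading term is that a machine can store about $k\log k$
bits, and one stored bit can govern its behavior for about $k$ steps.
The sample then acts like $n/k$ observations. The main construction of
this article obtains both effects from the same $O(k)$ states while
keeping the memory bounded. It also shows that no selection rule can
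improve on the resulting rate $k\sqrt{(\log k)/n}$.

When the truth is among the models, consistency without a bound on the
model size is known for Markov chains \cite{CS00}, hidden Markov models
\cite{GB03} and FSM sources \cite{Deb20}. When it is not, there are
oracle inequalities for context trees \cite{GL11} and hidden Markov
models \cite{Leh18}. These multiply the approximation error by a
constant, so they do not give the first property for a class that stays
away from the truth. Structural risk minimization for mixing sequences
is studied in \cite{Mei00}. Gr\"unwald and Langford \cite{GL07} showed
that MDL and Bayes can fail on a misspecified countable class of
classifiers. Penalties of order $\sqrt{n\log\log n}$ for breaking ties
between misspecified models are classical \cite{Nis88,SW96}. Our upper
bounds combine standard tools, namely blocking as in \cite{Yu94} and
martingale approximation as in \cite{Gor69}. To our knowledge the
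thresholds for FSM maps and the matching lower bounds are new.

Section \ref{sec:Prelim} fixes the setting. Section \ref{sec:Generic}
gives generic results for individual sequences, and Section
\ref{sec:FSM} proves the almost sure bounds that they require. Section
\ref{sec:Lower} constructs classes that defeat smaller penalties.
Section \ref{sec:Main} combines these parts in the main theorem and
treats unbounded memory. Section \ref{sec:Side} covers side information
and Section \ref{sec:Conc} concludes.

\section{Preliminaries}\label{sec:Prelim}

We first define maps and costs, then the sources, and finally recall a
martingale bound. The alphabet $\Y$ has $m\ge2$ symbols and logarithms
are natural. The letter $c$ denotes positive absolute constants that may
change from line to line.

\paradot{Maps and Costs}
A \emph{map} $\Phi$ consists of $|\Phi|<\infty$ states, an initial state
$s_0$ and an update rule $s_t=\psi(s_{t-1},y_t)$. It has \emph{bounded
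memory} if, for some $j$, the last $j$ symbols of any history of length
at least $j$ determine its state. Up to renaming there are at most
$k^{mk+1}$ maps with $k$ states. A \emph{class} $\CC$ is any nonempty set
of maps.

We call $e_t=(s_{t-1},y_t)$ the \emph{edge} at time $t$, and write
$\hat p_n^\Phi$ for the empirical distribution of $e_1,\dots,e_n$. For a
distribution $p$ on edges let $h(p)=-\sum_{s,y}p(s,y)\log p(y|s)$.

\begin{definition}[Cost]\label{def:cost}
A penalty is a function $\pen(n,k)\ge0$, nondecreasing in both arguments,
with $\pen(n,k)/n\to0$ for each $k$. Let
\[
 L_n(\Phi)=\min_\theta\sum_{t=1}^n-\log\theta(y_t|s_{t-1})
 =n\,h(\hat p^\Phi_n),\qquad
 \Cost_n(\Phi)=L_n(\Phi)+\pen(n,|\Phi|),
\]
where $\theta$ ranges over conditional distributions. By $\hat\Phi_n$ we
denote any minimizer of $\Cost_n$ in $\CC$. If $\hat p_n^\Phi$ has a
limit $p^\Phi$, we put $H(\Phi)=h(p^\Phi)\in[0,\log m]$. A map in $\CC$
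is optimal if it attains $H^*=\inf_{\Phi\in\CC}H(\Phi)$.
\end{definition}

A minimizer exists because $L_n$ takes finitely many values on given
data. If the state determines the last symbol, the hidden Markov model
that \cite{HS10} estimates from $\Phi$ has deterministic emissions. Then
$L_n$ is its negative log-likelihood from $s_0$, and $H(\Phi)$ is the
cross-entropy used there. All maps in our lower bounds are of this kind.
For other maps one can also code the observed state path and then the
symbols, which is the criterion $\OCost$ of \cite{HS10}. Section
\ref{sec:Side} covers it. For those maps we do not treat the likelihood
that sums over unobserved state paths.

\paradot{Random Sequences}
We use two mixing conditions. The first allows periodicity and a
nonstationary start. The second involves no rate.

\begin{definition}[rapid mixing]\label{def:rapid}
A source is rapidly mixing if there are a stationary law $\bar P$, an
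integer $d\ge1$ and summable numbers $\alpha_j\ge0$ such that
\[
 \Big|\frac1d\sum_{i=1}^d\Pr(y_{t+jd+i:\infty}\in E\,|\,y_{1:t})
 -\bar P(E)\Big|\le\alpha_j\bar P(E)
\]
for all $t,j\ge0$ and all events $E$ depending on finitely many symbols.
Its mixing constant is $\tau=d(1+\sum_j\alpha_j)$.
\end{definition}

\begin{definition}[$\beta$-mixing]
A stationary source with law $\bar P$ is $\beta$-mixing if
$\EE\beta_g\to0$ as $g\to\infty$, where
$\beta_g=\sup_E|\Pr(y_{g+1:\infty}\in E\,|\,y_{-\infty:0})-\bar P(E)|$.
\end{definition}

A $\beta$-mixing source is ergodic. In a \emph{finite-state source} the
pair $(u_t,y_t)$ is drawn, given the past, from a law that depends only
on $u_{t-1}$, and $u_t$ is a finite irreducible Markov chain with any
initial law. This includes ergodic hidden Markov models and ergodic
sampling from an FSM in the sense of \cite{HS10}. Every finite-state
source is rapidly mixing, with $d$ the period of the chain. Indeed, the
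average in Definition \ref{def:rapid} is a mixture of the numbers
$\Pr(y_{1:\infty}\in E|u_0=u)$. Its weights converge geometrically in
$j$, uniformly in the history, to the positive stationary probabilities.

\paradot{A Martingale Bound}
We use the following standard form of Bernstein's inequality.

\begin{lemma}\label{lem:mart}
Let $Z_i\in[0,1]$ be adapted to a filtration, with conditional means
$\nu_i$ given the preceding $\sigma$-algebra. Fix $0<\lambda\le1$ and
$x>0$. With probability at least $1-2e^{-x}$ we have
$|\sum_{i\le I}(Z_i-\nu_i)|\le\lambda\sum_{i\le I}\nu_i+x/\lambda$ for
all $I$.
\end{lemma}

\begin{proof}
By convexity the conditional mean of $e^{\pm\lambda Z_i}$ is at most
$1+(e^{\pm\lambda}-1)\nu_i\le e^{(\pm\lambda+\lambda^2)\nu_i}$. Apply
the maximal inequality to the two nonnegative supermartingales
$\exp\sum_{i\le I}(\pm\lambda(Z_i-\nu_i)-\lambda^2\nu_i)$.
\end{proof}

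\section{Selecting From An Infinite Class}\label{sec:Generic}

The results of this section are deterministic. They reduce consistency
to uniform control of edge frequencies.

\begin{proposition}[consistency for an individual sequence]\label{prop:gen}
Suppose that the edge frequencies converge for every map in $\CC$.
\\1. If $\sup_{\Phi\in\CC}(nH(\Phi)-\Cost_n(\Phi))\le o(n)$, then
$H(\hat\Phi_n)\to H^*$.
\\2. Let $\Phi_0\in\CC$ be optimal with $k_0$ states, and let $k_1\ge k_0$.
Suppose that for all large $n$ we have
$|L_n(\Phi)-nH(\Phi)|\le\Delta(n,|\Phi|)$ on $\CC$ and
\begin{equation}\label{eq:gap}
 \pen(n,k)-\pen(n,k_0)>\Delta(n,k)+\Delta(n,k_0)\quad\mbox{for all }k>k_1.
\end{equation}
Then for all large $n$ the map $\hat\Phi_n$ is optimal and has at most
$k_1$ states.
\end{proposition}

\begin{proof}
1. For each fixed $\Phi\in\CC$,
$nH(\hat\Phi_n)\le\Cost_n(\Phi)+o(n)=nH(\Phi)+o(n)$.
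\\2. By (\ref{eq:gap}), every map with more than $k_1$ states costs more
than $\Phi_0$. Finitely many maps remain, and $\Cost_n(\Phi)/n\to H(\Phi)$
for each of them.
\end{proof}

The usual continuity bound for entropy in total variation would lose a
logarithmic factor. We avoid this by using
$\dist(p,q)=\max_A|\sqrt{p(A)}-\sqrt{q(A)}|$, where $A$ ranges over sets
of edges.

\begin{lemma}[continuity of conditional entropy]\label{lem:ent}
For any number of states,
$|h(p)-h(q)|\le\pi(2+\log m)\,\dist(p,q)$.
\end{lemma}

\begin{proof}
For $0<\lambda<1$ let $p_\lambda=\lambda p+(1-\lambda)q$, and let $A_x$
be the set of edges in its support with $-\log p_\lambda(y|s)>x$. Then
\[
 \frac{d}{d\lambda}h(p_\lambda)
 =-\sum_{s,y}(p-q)(s,y)\log p_\lambda(y|s)
 =\int_0^\infty(p(A_x)-q(A_x))\,dx .
\]
Each state has $m$ edges, so $p_\lambda(A_x)\le\min\{1,me^{-x}\}$. By
Cauchy--Schwarz,
\[
 |p(A_x)-q(A_x)|\le\dist(p,q)\big(\sqrt{p(A_x)}+\sqrt{q(A_x)}\big)
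 \le\dist(p,q)\sqrt{\frac{p_\lambda(A_x)}{\lambda(1-\lambda)}} .
\]
Now use $\int_0^\infty\min\{1,\sqrt m\,e^{-x/2}\}dx=2+\log m$ and
$\int_0^1(\lambda(1-\lambda))^{-1/2}d\lambda=\pi$.
\end{proof}

\section{Uniform Bounds For Finite State Machines}\label{sec:FSM}

We now bound $L_n(\Phi)-nH(\Phi)$ for all maps at once. Put
$C_m=80\sqrt m\,(2+\log m)$ and
\[
 \delta(n,k)=\min\Big\{1,\;k\sqrt{\frac{\log 2k}{n}}\Big\},\qquad
 W(n,k)=\sqrt{nk\,(k\log 2k+\log\log n)},
\]
with the convention $W(n,k)=W(16,k)$ for $n<16$.

\paradot{Bounded Memory}
We state the result first and prove it after two lemmas.

\begin{proposition}[uniform deviations]\label{prop:dev}
For a rapidly mixing or $\beta$-mixing source, almost surely the edge
frequencies of all bounded-memory maps converge. Moreover the following
hold almost surely, simultaneously for all such maps, with $k=|\Phi|$.
\\1. $|L_n(\Phi)-nH(\Phi)|\le2C_mn\,\delta(n,k)+o(n)$, where the last
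term does not depend on $\Phi$.
\\2. In the rapidly mixing case, for all $n$ beyond a time that does not
depend on $\Phi$,
\[
 |L_n(\Phi)-nH(\Phi)|\le C_m\sqrt{1+\tau/k}\;W(n,k).
\]
\end{proposition}

\begin{lemma}[Perles, Rabin and Shamir \cite{PRS63}]\label{lem:prs}
If $\Phi$ has bounded memory and at most $k$ states, then for $t\ge k$
the edge $e_t$ is a fixed function of $y_{t-k+1:t}$.
\end{lemma}

\begin{proof}
For reachable states write $s\sim_js'$ if every word of length $j$ takes
them to the same state. The relation $\sim_{j+1}$ contains $\sim_j$ and
is determined by it. Bounded memory means that some $\sim_j$ has one
class. Until then the number of classes must drop at every step, so
$\sim_{k-1}$ has one class.
\end{proof}

For such a map let $p^\Phi$ be the law of $e_k$ under $\bar P$. We will
see that it is the limit of $\hat p^\Phi_n$.

\begin{lemma}[one set of edges]\label{lem:set}
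Let $\Phi$ be as in Lemma \ref{lem:prs}, let $A$ be a set of edges, and
let $x,n_0\ge1$. Write $D_n=|\sqrt{\hat p_n^\Phi(A)}-\sqrt{p^\Phi(A)}|$.
\\1. For a rapidly mixing source, with probability at least $1-4e^{-x}$,
\[
 D_n\le12\sqrt{(k+\tau)x/n_0}\quad\mbox{for all }n\ge n_0 .
\]
2. For a $\beta$-mixing source and $g\ge1$, with probability at least
$1-2(k+g)e^{-x}$,
\[
 D_n\le12\sqrt{(k+g)x/n_0}+\sqrt{2\eta_{g,n}}\quad\mbox{for all }n\ge n_0 .
\]
Here $\eta_{g,n}$ does not depend on $\Phi$, $k$ or $A$, and
$\eta_{g,n}\to\EE\beta_g$ almost surely.
\end{lemma}

\begin{proof}
Let $\mu=p^\Phi(A)$ and $f_t=\ind\{e_{t+k-1}\in A\}$, a fixed function of
$y_{t:t+k-1}$. The sum $\sum_{t\le n}f_t$ differs from
$n\hat p_n^\Phi(A)$ by at most $k$.

1. Let $B$ be the least multiple of $d$ that is at least
$k+d\sum_j\alpha_j$, so that $B\le k+\tau$. Let $X_i$ be the average of
$f_t$ over $(i-1)B<t\le iB$. It is a function of $y_{1:(i+1)B}$. Put
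\[
 R_i=\sum_{j\ge0}\big(\EE[X_{i+2j}\,|\,y_{1:(i-1)B}]-\mu\big).
\]
Splitting the blocks into groups of $d$ times shows that the series
converges absolutely and that $|R_i|\le(d/B)\mu\sum_j\alpha_j\le\mu$.
Also $R_i=\EE[X_i-\mu+R_{i+2}\,|\,y_{1:(i-1)B}]$. Therefore
$Z_i=(X_i+R_{i+2}+\mu)/3$ lies in $[0,1]$, is a function of
$y_{1:(i+1)B}$, and has conditional mean $\nu_i=(R_i+2\mu)/3\le\mu$ given
$y_{1:(i-1)B}$.

Apply Lemma \ref{lem:mart} to the odd and to the even indices. The terms
$R_i$ telescope, so the first $I$ indices of either parity satisfy
$|\sum(X_i-\mu)|\le3\lambda I\mu+3x/\lambda+2$. Add the two bounds,
multiply by $B$, and allow $2B$ for the incomplete block and the shift
by $k$. For $n\ge n_0$ and $\zeta^2=Bx/n_0$ this gives
\begin{equation}\label{eq:bern}
 |\hat p_n^\Phi(A)-\mu|\le3\lambda\mu+12\zeta^2/\lambda .
\end{equation}
If $\mu\ge4\zeta^2$, take $\lambda=2\zeta/\sqrt\mu$, and the right side
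is $12\zeta\sqrt\mu$. Otherwise take $\lambda=1$, and it is at most
$24\zeta^2$. In both cases $D_n\le12\zeta$.

2. Let $B=k+g$ and $\nu_t=\EE[f_t\,|\,y_{-\infty:t-g-1}]$. Then
$|\nu_t-\mu|$ is at most the shift of $\beta_g$ to time $t-g-1$. Let
$\eta_{g,n}$ be the average of these shifts over $1\le t\le n$. It
converges to $\EE\beta_g$ by the ergodic theorem. Apply Lemma
\ref{lem:mart} to $f_t$ along each of the $B$ residue classes modulo
$B$. Summing gives (\ref{eq:bern}) with $2\eta_{g,n}$ added on the right.
The same choice of $\lambda$ works, because a change of $2\eta_{g,n}$ in
a nonnegative number changes its square root by at most
$\sqrt{2\eta_{g,n}}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dev}]
There are at most $k(2k)^{mk}$ pairs $(\Phi,A)$ with $|\Phi|=k$. Apply
Lemma \ref{lem:set} to each with $n_0=2^i$ and $x=2mk\log2k+2\log i$. The
failure probabilities are summable over all pairs, all $k$ and all
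$i\ge1$. Hence almost surely there is no failure for large $i$. For
$16\le2^i\le n<2^{i+1}$ we have $x\le2m(k\log2k+\log\log n)$. In the
rapidly mixing case this yields
\[
 \dist(\hat p_n^\Phi,p^\Phi)\le24\sqrt m\,\sqrt{1+\tau/k}\;W(n,k)/n .
\]
So the frequencies converge, and Lemma \ref{lem:ent} gives statement 2.
The bound in statement 2 is $o(n)$ uniformly in $k\le\log n$. For
$k>\log n$ and large $n$ it is at most $2C_mk\sqrt{n\log2k}$. Together
with the trivial bound $n\log m$ this gives statement 1.

In the $\beta$-mixing case the frequencies converge by the ergodic
theorem. The same argument, with $g$ in place of $\tau$, gives statement
1 with the additional term $n\pi(2+\log m)\sqrt{2\EE\beta_g}$. This
holds almost surely for all $g$, and we let $g\to\infty$.
\end{proof}

\paradot{Unbounded Memory}
The existence of limiting frequencies for general machines follows from
\cite{KR81}. We need a quantitative version. The limit $p^\Phi$, and
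hence $H(\Phi)$, may now be random.

\begin{proposition}[deviations of general machines]\label{prop:all}
For every finite-state source there is a constant $C$ such that, almost
surely, all maps have convergent edge frequencies and, for all large
$n$, all maps satisfy $|L_n(\Phi)-nH(\Phi)|\le e^{C|\Phi|}n^{4/5}$.
\end{proposition}

\begin{proof}
Let $k=|\Phi|$. The pair $V_t=(u_t,e_t)$ is a Markov chain on $R=O(k)$
states. The positive entries of its transition matrix $Q$ are at least
some $p_0>0$ that depends only on the source. Choose one state from each
closed communicating class, and let $T$ be the number of steps until a
chosen state is reached. From any state $\Pr(T\le R)\ge p_0^R$. With
$U=Rp_0^{-R}$ it follows that $\EE T\le U$ and $\Pr(T>Ux)\le e^{1-x}$.

Let $p^\Phi$ be the stationary edge law of the closed class that the
chain enters. For a set $A$ of edges let $f$ be its indicator, and for
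the chain started at $V_0=v$ put
\[
 g(v)=\EE_v\,p^\Phi(A),\qquad F(v)=\EE_v\sum_{0\le t<T}(f-g)(V_t).
\]
Then $|F|\le U$ and $F-QF=f-g$. Away from the chosen states this is the
Markov property. At a chosen state it holds because $f-g$ has mean zero
over an excursion. Thus $\sum_{t\le n}(f-g)(V_t)$ is within $2U$ of a
martingale with increments bounded by $2U$. Also $g(V_t)=p^\Phi(A)$ once
a chosen state has been reached. By Azuma's inequality,
\[
 n\,|\hat p_n^\Phi(A)-p^\Phi(A)|\le2U\sqrt{2nx}+2U+Ux
\]
except with probability $5e^{-x}$. For $x=k^2n^{1/6}$ these probabilities
are summable over all $n$, $\Phi$ and $A$. So eventually
$\dist(\hat p^\Phi_n,p^\Phi)\le(6Uk^2n^{-5/12})^{1/2}$ for all maps, and
Lemma \ref{lem:ent} applies.
\end{proof}

\section{Machines That Fit The Sample Too Well}\label{sec:Lower}

We show that the deviations allowed by Proposition \ref{prop:dev} occur
for one fixed source.

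\begin{proposition}[misleading classes]\label{prop:lower}
There are a constant $c_1>0$, a binary source $P_*$ sampled ergodically
from a bounded-memory FSM, and a bounded-memory map $\Phi_*$ with the
following property. Suppose that either
\begin{enumerate}
\item[(a)] $\pen(n_j,k_j)\le c_1n_j\delta(n_j,k_j)$ along some sequences
$n_j,k_j\to\infty$, or
\item[(b)] $\pen(n,k)\le c_1\sqrt{kn\log\log n}$ for one $k\ge1/c_1$ and
all large $n$.
\end{enumerate}
Then there is a class of bounded-memory maps in which $\Phi_*$ is the
unique smallest optimal map, and yet $P_*$-almost surely $\Phi_*$ fails
to minimize $\Cost_n$ for infinitely many $n$. If (a) holds with
$k_j\ge n_j^{1/4}$, the class can be chosen so that every other map is
strictly suboptimal and has
$H(\Phi)\ge H(\Phi_*)+c_1\inf_j\delta(n_j,k_j)$.
\end{proposition}

We work with eight letters and pass to two at the end.

\paradot{Gated Maps}
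Let $y_t=(b_t,a_t,z_t)\in\{0,1\}\times\{\pm1\}\times\{0,1\}$. Under the
source $P_0$ the three coordinate sequences are independent. The $b_t$
and the $a_t$ are i.i.d.\ and uniform. The bit $z_t$ equals $z_{t-2}$,
flipped independently with probability $1/4$, and $z_{-1}=z_0=0$. Put
$\xi_t=\log\frac32$ if $z_t=z_{t-2}$ and $\xi_t=\log\frac12$ otherwise.
These variables are i.i.d.\ with mean $\gamma>0.13$.

A \emph{controller} is a bounded-memory FSM that reads $(b_t,a_t)$. Its
\emph{gate} $G_t\in\{\pm1\}$ is a function of its state and of
$(b_t,a_t)$. We call the gate open if $G_t=1$. The state of the
corresponding \emph{gated map} consists of the controller state, $y_t$,
and also $z_{t-1}$ if the gate is open. This is a bounded-memory map.
Under the stationary law $z_{t+1}$ is independent of $z_t$, and knowing
$z_{t-1}$ lowers its entropy by $\gamma$. So whenever $z$ is independent
of $(b,a)$,
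\begin{align}
 H(\Phi)&=H_c(\Phi)+\log2-\gamma\,\bar P(G_t=1),\label{eq:risk}\\
 L_n(\Phi)&\le3n\log2-\sum_{t=1}^n\ind\{G_{t-1}=1\}\,\xi_t.\label{eq:fit}
\end{align}
Here $H_c$ is the conditional entropy of $(b_{t+1},a_{t+1})$ given the
controller state and $(b_t,a_t)$. It equals $2\log2$ under $P_0$. For
(\ref{eq:fit}), use the parameters that predict $z$ by its true
conditional law at an open gate and everything else uniformly. Our
reference map $\Phi_0$ has a one-state controller and $G_t=a_t$. It has
12 states, and $H(\Phi_0)=3\log2-\gamma/2$ under $P_0$.

\paradot{Table Machines}
Let $\ell$ be large and $K=2^\ell$. Choose $q$ with
$\ell/4<2^q\le\ell/2$, and let $N=2^{\ell+q}$. A \emph{table} is a
function $T:\{0,1\}^{\ell+q}\to\{\pm1\}$. Its controller keeps $r_t$, the
number of trailing zeros of $b_{1:t}$ truncated at $\ell$. It is idle,
reading or holding. It begins idle and obeys three rules, of which the
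first has priority.
\begin{enumerate}
\item If $r_t=\ell$, it becomes idle. If $r_{t-1}=\ell$ and $b_t=1$, an
\emph{episode} starts and it begins reading. It leaves the idle mode in
no other way.
\item When reading, it takes the next $\ell+q$ bits of $b$ as an
\emph{address} $w$. If the following bit $b_t$ is $0$, it becomes idle.
Otherwise $t$ is an \emph{entry time}, and it begins holding the sign
$T(w)a_t$ with a timer $v=K$.
\item At each later holding step, $v$ is replaced by the largest multiple
of $(r_t+1)^2$ that is smaller than $v$. If this is $0$, it becomes idle.
\end{enumerate}
The map $\Phi_T$ uses the held sign as its gate while holding, and $a_t$
otherwise. For $1\le\rho<\ell$, the map $\Phi_{T,\rho}$ is the same
except that its gate is closed whenever $r_t=\rho$. We also write
$\Phi_{T,\infty}=\Phi_T$.

The rounding in rule 3 is what makes the bound sharp. An exact timer run
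alongside $r_t$ would need about $K\ell$ states. The compact storage of
the table below is a classical device, which also underlies the fact
that $k$-state automata have VC dimension of order $k\log k$ \cite{IT97}.

\begin{lemma}[size and cross-entropy]\label{lem:size}
For large $\ell$, the map $\Phi_{T,\rho}$ has bounded memory and
$12<|\Phi_{T,\rho}|\le100K$. Under $P_0$,
$H(\Phi_{T,\rho})=H(\Phi_0)+\gamma2^{-\rho-2}$.
\end{lemma}

\begin{proof}
There are $\ell+1$ idle states. Address prefixes shorter than $\ell$ take
$K-1$ states, and they determine $r_t$. After $\ell$ address bits $w'$,
the controller keeps only the row $T(w',\cdot)$, the further address bits
and $r_t$. This takes at most
$2^{2^q}2^{q+1}(\ell+1)\le\sqrt K\ell(\ell+1)$ states. Holding takes at
most $2\sum_{r\ge0}K/(r+1)^2<4K$ states. The controller thus has at most
$6K$ states, and gating multiplies this by at most $16$.

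Consider two histories with a common suffix of length $2K$. If its
$b$-coordinate contains $\ell$ consecutive zeros, rule 1 merges the two
controller states. Otherwise no episode starts after the first $\ell$
steps of the suffix. Reading and holding last at most $\ell+q+1+K$ steps,
so both controllers end idle with the same $r_t$. Hence the memory is
bounded.

The modes and $r_t$ depend only on $b$, and changing all signs $a_t$
reverses the gate of $\Phi_T$. Since $\bar P(r_t=\rho)=2^{-\rho-1}$, the
gate of $\Phi_{T,\rho}$ is open with probability $(1-2^{-\rho-1})/2$. Now
use (\ref{eq:risk}).
\end{proof}

Episodes start at the ends of the occurrences of $0^\ell1$ in $b$. These
occurrences cannot overlap, and the stretches between starts are i.i.d.\
with mean length $2K$. Let $D_i\le K$ be the number of holding steps in
episode $i$. If the episode has an entry time, let $w_i$ be its address
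and $\sigma_i$ the value of $a$ at that time. Otherwise let
$D_i=\sigma_i=0$. None of these depends on $T$. Call an address
\emph{clean} if it does not contain $0^\ell$. At least $N/2$ addresses
are clean, since those with $\ell$-th bit $1$ are.

\begin{lemma}[long episodes]\label{lem:long}
An episode has an entry with a given clean address with probability
$1/(2N)$. Given this, the law of $D_i$ does not depend on the address,
and $D_i\ge K/24$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
The entry prescribes $\ell+q+1$ fair bits, and it leaves $r_t=0$ and
$v=K$. At each later time $r_t+1$ is stochastically dominated by a
geometric variable with second moment $6$. A step lowers the timer by at
most $(r_t+1)^2$. By Markov's inequality, the timer runs out within
$\lfloor K/24\rfloor$ steps with probability at most $1/4$. The event
$r_t=\ell$ occurs within these steps with probability at most $1/24$.
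\end{proof}

\begin{lemma}[gain of the best table]\label{lem:gain}
Under $P_0$ the following hold.
\\1. Let $\ell\to\infty$ with $n\ge2K^2\ell$. Put
$\Lambda=2^{-12}K\sqrt{n\ell}$, and let $\rho\in\{1,\dots,\ell-1,\infty\}$
satisfy $2^{-\rho-1}\le\Lambda/(4n)$. With probability tending to one,
\[
 \min_TL_n(\Phi_{T,\rho})\le L_n(\Phi_0)-\gamma\Lambda/5 .
\]
2. For fixed large $\ell$ and $T\equiv1$, almost surely
$L_n(\Phi_T)\le L_n(\Phi_0)-c\sqrt{Kn\log\log n}$ infinitely often.
\end{lemma}

\begin{proof}
1. Let $J=\lfloor n/(4K)\rfloor$. Then $J\ge N$ and $JN\ge n\ell/32$. The
number of starts before time $n$ has mean $(n-1-\ell)/(2K)$ and variance
at most its mean. So with probability tending to one, $J$ episodes are
complete before time $n$.

Let $X_w$ count the episodes $i\le J$ with $w_i=w$ and $D_i\ge K/24$. For
clean $w$ it is binomial with mean $\mu\ge J/(4N)\ge1/4$. By H\"older's
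inequality,
\[
 \EE\sqrt{X_w}\ge\frac{\mu^{3/2}}{(\EE X_w^2)^{1/2}}
 \ge\frac{\mu}{\sqrt{1+\mu}}\ge\sqrt{\frac{J}{20N}} .
\]
Thus $V=\sum_w\sqrt{X_w}$ has mean at least $\sqrt{JN}/9$. Changing one
episode changes $V$ by at most $1$, so its variance is at most $J$ by the
Efron--Stein inequality. Hence $V\ge\sqrt{JN}/10$ with probability
tending to one.

Condition on a sequence $b$ with these two properties. Let $D_i'$ count
the holding steps of episode $i$ before time $n$, and let
$U_w=\sum_{i:w_i=w}D_i'\sigma_i$. The signs are independent and uniform,
so $\EE U_w^4\le3(\EE U_w^2)^2$. H\"older's inequality gives
$\EE|U_w|\ge(\EE U_w^2/3)^{1/2}\ge K\sqrt{X_w}/(24\sqrt3)$. Therefore
$\sum_w|U_w|$ has conditional mean at least $K\sqrt{n\ell}/2400$. Its
conditional variance is at most $\sum_i(D_i')^2\le Kn=o(\Lambda^2)$. So
$\sum_w|U_w|\ge\Lambda$ with probability tending to one.

Choose $T(w)$ to be the sign of $U_w$. The gate values of $\Phi_T$ at
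holding times before $n$ then sum to $\sum_w|U_w|$. The other gate values
sum to $O_P(\sqrt n)$. The number of times with $r_t=\rho$ is
$n2^{-\rho-1}+O_P(\sqrt n)$, since occurrences of $10^\rho$ cannot
overlap. Hence the gate of $\Phi_{T,\rho}$ is open at least
$n/2+\Lambda/4-O_P(\sqrt n)$ times. The chosen table depends only on
$(b,a)$, so the $\xi_t$ are independent of all the gates. By
(\ref{eq:fit}) and Chebyshev's inequality,
\[
 L_n(\Phi_{T,\rho})\le nH(\Phi_0)-\gamma\Lambda/4+O_P(\sqrt n).
\]
Finally $L_n(\Phi_0)=nH(\Phi_0)+O_P(\sqrt n)$ by Lemmas \ref{lem:ent} and
\ref{lem:set}, and $\Lambda/\sqrt n\to\infty$.

2. The variables $D_i\sigma_i$ are i.i.d., bounded and symmetric, with
variance at least $cK^2$ by Lemma \ref{lem:long}. Episode $I+1$ starts at
a time $n\sim2KI$. By the law of the iterated logarithm,
$\sum_{i\le I}D_i\sigma_i\ge c\sqrt{Kn\log\log n}$ at infinitely many such
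times. By (\ref{eq:fit}), $L_n(\Phi_0)-L_n(\Phi_T)$ is at least
$\gamma/2$ times this sum, up to three errors. They come from the sum of
$a_t$ over the times without holding, from
$\sum_t\ind\{G_{t-1}=1\}(\xi_t-\gamma)$, and from
$L_n(\Phi_0)-nH(\Phi_0)$. Each is eventually $O(\sqrt{n\log\log n})$ with
a constant independent of $\ell$. For the first two this follows from
the law of the iterated logarithm, conditionally on $b$ and on $(b,a)$
respectively. For the third it follows from Proposition \ref{prop:dev}.
For large $K$ the main term dominates.
\end{proof}

\paradot{Two Letters}
Encode a letter with bits $i_1,i_2,i_3$ by the nine bits
$110\,i_1\,0\,i_2\,0\,i_3\,0$. Let $P_*$ be the encoding of $P_0$.

\begin{lemma}[binary encoding]\label{lem:bin}
There is a constant $F\le72$ such that each bounded-memory map $\Phi$ on
eight letters has a binary bounded-memory version $\Phi'$ with $F|\Phi|$
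states. Its state determines the last bit, and
$L_{9n}(\Phi')=L_n(\Phi)$ on encoded data. The source $P_*$ is sampled
ergodically from such a machine.
\end{lemma}

\begin{proof}
The states are pairs $(s,v)$, where $v$ is a proper prefix of a codeword,
initially empty. On reading a bit, append it to $v$. If the result is a
codeword, feed its letter to $\Phi$ and empty $v$. If it is a proper
prefix, keep it. Otherwise reset $s$ to $s_0$ and keep the longest suffix
that is a proper prefix of a codeword.

No nonempty proper prefix of a codeword is a suffix of a codeword. By
induction, $v$ is always the longest suffix of the history that is a
proper prefix. So $v$ depends only on the last eight bits. It determines
the last bit, which is $0$ if $v$ is empty. Once two copies of the machine
agree on $v$, a common input either resets both or feeds both the same
letters, one every nine bits. Hence the memory is bounded.

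Along a codeword, the empirical conditional probabilities of the nine
bits multiply to the empirical conditional probability of the letter.
This gives the likelihood identity. Finally, $P_0$ is sampled with
positive probabilities from the gated map whose gate is always open.
The chain rule gives sampling probabilities for its binary version, and
the resulting state chain is irreducible.
\end{proof}

In particular $H(\Phi')=H(\Phi)/9$. On a larger alphabet we give the
extra symbols probability zero and let the machines treat them as $0$.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\Phi_*=\Phi_0'$. For large $n$ and $k$, let $\ell(n,k)$ be the
largest $\ell$ with $7200K\le k$ and $2K^2\ell\le n$. Since $\ell+1$
violates one of these conditions,
\begin{equation}\label{eq:choice}
 K\sqrt{\ell/n}\ge c\,\delta(n,k)\quad\mbox{and}\quad
 K\ge c\min\{k,\sqrt{n/\log n}\}.
\end{equation}

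Assume (a). For each large $j$ take $n=\lfloor n_j/9\rfloor$ and
$\ell=\ell(n,k_j)$. Then $\Lambda\ge cn_j\delta(n_j,k_j)$. Let $\rho$ be
the least integer with $2^{-\rho-1}\le\Lambda/(4n)$, and replace it by
$\infty$ if it is at least $\ell$. The class consists of $\Phi_*$ and the
maps $\Phi'_{T,\rho}$ for all these $j$ and all tables. By Lemmas
\ref{lem:size} and \ref{lem:bin}, $\Phi_*$ is the unique smallest optimal
map, and the maps of stage $j$ have at most $k_j$ states. For small $c_1$
their penalty at time $9n$ is less than $\gamma\Lambda/5$. By Lemma
\ref{lem:gain}, one of them costs less than $\Phi_*$ at that time with
probability tending to one. This therefore happens for infinitely many
$j$ almost surely.

If $k_j\ge n_j^{1/4}$, then $K\ge cn^{1/4}$ by (\ref{eq:choice}). So
$K^2\sqrt\ell\ge2^{14}\sqrt n$ for large $j$, which means $\rho<\ell$.
The excess cross-entropy at stage $j$ is then
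$\gamma2^{-\rho-2}/9\ge\gamma\Lambda/(144n)\ge c\,\delta(n_j,k_j)$.

Under (b), take the largest $\ell$ with $7200K\le k$ and the class
$\{\Phi_*,\Phi'_T\}$ with $T\equiv1$. For small $c_1$ the second part of
Lemma \ref{lem:gain} gives the claim.
\end{proof}

\section{The Main Result For Arbitrary Classes}\label{sec:Main}

We now put the upper and lower bounds together. The critical number of
states is $\sqrt{n/\log n}$, and we measure a penalty on that scale by
\[
 \varphi(x)=\liminf_{n\to\infty}\frac1n\,
 \pen\big(n,\big\lceil x\sqrt{n/\log n}\,\big\rceil\big),\qquad x>0 .
\]

\begin{theorem}[consistency for bounded-memory maps]\label{thm:main}
There is an absolute constant $c_0>0$ such that the following hold for
every $m\ge2$. All classes consist of bounded-memory maps.
\begin{enumerate}
\item If $\varphi(x)\ge2C_m\min\{x,1\}$ for all $x>0$, then
$H(\hat\Phi_n)\to H^*$ almost surely, for every class and every rapidly
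mixing or $\beta$-mixing source.
\item If $\varphi(x)<c_0\min\{x,1\}$ for some $x>0$, then there is a
class that contains an optimal map for $P_*$ and has
$\limsup_nH(\hat\Phi_n)>H^*$ almost surely under $P_*$.
\item Let the source be rapidly mixing, and let
$\pen(n,k)=2C_mW(n,k)+k\kappa_n$ with $0\le\kappa_n=o(n)$ nondecreasing.
If the class contains an optimal map, then almost surely $\hat\Phi_n$ is
optimal for all large $n$. If also
$\kappa_n/\sqrt{n\log\log n}\to\infty$, then it eventually has the
fewest states among the optimal maps.
\item For a rapidly mixing source, $\pen=2C_mW$ and any class, there is
$C=C(m,\tau)$ such that almost surely, for all large $n$,
\[
 H(\hat\Phi_n)\le\inf_{\Phi\in\CC}\big\{H(\Phi)+C\,W(n,|\Phi|)/n\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. Work on the event of Proposition \ref{prop:dev}. Take any
$n_j\to\infty$ and any maps $\Phi_j\in\CC$, and write
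$|\Phi_j|=x_j\sqrt{n_j/\log n_j}$. Pass to a subsequence with
$x_j\to x\in[0,\infty]$. For large $j$ we have
$\delta(n_j,|\Phi_j|)\le\min\{x_j,1\}$. By monotonicity of the penalty,
\[
 \limsup_j\big(H(\Phi_j)-L_{n_j}(\Phi_j)/n_j\big)\le2C_m\min\{x,1\}
 \le\liminf_j\pen(n_j,|\Phi_j|)/n_j .
\]
This verifies the first condition of Proposition \ref{prop:gen}.

2. For $k=\lceil x\sqrt{n/\log n}\,\rceil$ we have
$\delta(n,k)\to\min\{x/\sqrt2,1\}$. With $c_0=c_1/2$, condition (a) of
Proposition \ref{prop:lower} holds along a sequence with
$k_j\ge n_j^{1/4}$ and $\inf_j\delta(n_j,k_j)>0$.

3. Let $k_0$ be the least size of an optimal map, and let
$\Delta(n,k)=C_m\sqrt{1+\tau/k}\,W(n,k)$. For $k\ge\max\{\tau,k_0\}$ we
have $\Delta(n,k)\le\frac32C_mW(n,k)$ and
$W(n,k)\ge\sqrt{k/k_0}\,W(n,k_0)$. So (\ref{eq:gap}) holds for a large
enough $k_1$. Under the additional assumption it also holds for
$k_0<k\le k_1$, where its left side is at least $\kappa_n$ and its right
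side is $O(\sqrt{n\log\log n})$. Apply Propositions \ref{prop:gen} and
\ref{prop:dev}.

4. We have $\Delta(n,k)\le\pen(n,k)+C'W(n,1)$ for all $k$, where
$C'=C'(m,\tau)$ accounts for the sizes $k<\tau$. Hence for large $n$ and
all $\Phi\in\CC$,
\[
 nH(\hat\Phi_n)\le\Cost_n(\Phi)+C'W(n,1)
 \le nH(\Phi)+\Delta(n,|\Phi|)+\pen(n,|\Phi|)+C'W(n,1).
\]
The last three terms are at most $CW(n,|\Phi|)$.
\end{proof}

Statement 3 gives the conclusion of the main theorem of \cite{HS10} for
infinite classes and for more sources. Proposition \ref{prop:lower} shows
that neither term of $W$ can be replaced by one of smaller order, below
the cap at order $n$, if the smallest optimal map is to be found. For a
finite class the first condition of Proposition \ref{prop:gen} is
automatic, so every penalty works, as in \cite{HS10}.

\begin{corollary}[logarithmic penalties]\label{cor:log}
Let $\pen(n,k)=f(k)\log n$ with $f\ge0$ nondecreasing. Then
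$H(\hat\Phi_n)\to H^*$ almost surely for all classes of bounded-memory
maps and all finite-state sources if and only if $f(k)/k^2\to\infty$. In
that case the convergence also holds for all $\beta$-mixing sources.
\end{corollary}

\begin{proof}
If $f(k)/k^2\to\infty$, then $\varphi\equiv\infty$. Otherwise
$f(k)\le Mk^2$ for some $M$ and infinitely many $k$. For fixed $x$, every
large integer has the form $\lceil x\sqrt{n/\log n}\,\rceil$. So
$\varphi(x)\le Mx^2$, which is below $c_0x$ for small $x$.
\end{proof}

Thus BIC fails for some class, whether one counts the $O(k)$ parameters
of the FSM source or the $O(k^2)$ parameters of a hidden Markov model.
Adding the code length $O(k\log k)$ of the machine does not change
$\varphi$. A cubic penalty such as that of \cite{GB03} is sufficient.

\paradot{Optimality of the Rate}
The table machines also limit rules that are not based on $\Cost$.

\begin{theorem}[minimax rate]\label{thm:minimax}
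Consider classes of bounded-memory maps with at most $k$ states, and
rapidly mixing sources with $\tau\le k$. A minimizer of $L_n$ has
expected excess $\EE H(\hat\Phi_n)-H^*\le C(m)\,\delta(n,k)$. If $m\ge8$
and $n,k$ exceed an absolute constant, then there is such a class on
which every selection rule has expected excess at least $c\,\delta(n,k)$
for one of these sources.
\end{theorem}

\begin{proof}
The excess of a minimizer of $L_n$ is at most
$2\max_\Phi|L_n(\Phi)/n-H(\Phi)|$, and at most $\log m$. Let
$x_0=\log(4k^2(2k)^{mk})$. By Lemma \ref{lem:set} and a union bound,
$\max_\Phi\dist(\hat p^\Phi_n,p^\Phi)$ exceeds $12\sqrt{2k(x_0+x)/n}$ with
probability at most $e^{-x}$. Integrate and use Lemma \ref{lem:ent}.

For the lower bound we use Assouad's method \cite{Tsy09}. Take
$\ell=\ell(n,k)$, the class of all $\Phi_T$, and
$\eps=\frac12\sqrt{KN/n}$. Then $c\,\delta(n,k)\le\eps\le1/4$ by
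(\ref{eq:choice}). For a table $\omega$, let $P_\omega$ be like $P_0$
with one change. Given $b$, the signs $a_t$ are still independent, but at
an entry time with address $w$ the mean of $a_t$ is $\eps\omega(w)$.
(Sources that emit an address and then a table entry also appear in
\cite{Deb20}.)

Entry times are the ends of the patterns $0^\ell1w1$ with $w$ clean.
These have length $M=2\ell+q+2$ and cannot overlap. Given $y_{1:t}$, the
pairs $(b,a)$ after time $t+j$ have their stationary law if $j\ge M$. For
smaller $j$, at most one pattern straddles time $t+j$. So both the
conditional and the stationary law have density in $[1-\eps,1+\eps]$ with
respect to the law that ignores straddling patterns. The conditional law
of $z$ after time $t+j$ has density $1+O(2^{-j/2})$ with respect to its
stationary law. Hence $P_\omega$ is rapidly mixing with $d=1$ and
$\tau=O(\ell)\le k$.

Entries with a given clean address occur at rate $1/(4KN)$. By Lemma
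\ref{lem:long}, the fraction of time spent holding after such entries is
a number $\pi_0\ge1/(192N)$ that does not depend on the address. The
stationary mean of the gate is thus
$\eps\pi_0\sum_{w\ \rm clean}T(w)\omega(w)$. A biased sign has entropy at
least $\log2-\eps^2$, so $2\log2-\eps^2/K\le H_c\le2\log2$. By
(\ref{eq:risk}), under $P_\omega$,
\[
 H(\Phi_T)-H(\Phi_\omega)\ge
 \gamma\eps\pi_0\,\#\{w\mbox{ clean}:T(w)\ne\omega(w)\}-\eps^2/K .
\]
If two tables differ at one address, the relative entropy between their
laws of $y_{1:n}$ is at most $4\eps^2n/(4KN)=1/4$. By Pinsker's
inequality the total variation distance is below $1/2$. For a uniformly
random $\omega$, any rule therefore errs at each clean address with
probability at least $1/4$. Its average excess is at least
$\gamma\eps/1536-\eps^2/K\ge c\eps$.
\end{proof}

\paradot{Extension to Unbounded Memory}
For general machines the critical number of states drops to $\log n$,
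and the condition on the penalty is exact.

\begin{theorem}[consistency for all FSM maps]\label{thm:all}
A penalty gives $H(\hat\Phi_n)\to H^*$ almost surely for every class of
maps and every finite-state source if and only if
\begin{equation}\label{eq:all}
 \liminf_{n\to\infty}\frac1n\,\pen(n,\lceil x\log n\rceil)\ge\log m
 \quad\mbox{for all }x>0 .
\end{equation}
For $\pen(n,k)=f(k)\log n$ this means $(\log f(k))/k\to\infty$. With
$\pen(n,k)=k^kn^{5/6}$, almost surely a smallest optimal map is selected
for all large $n$ whenever an optimal map exists.
\end{theorem}

\begin{proof}
Assume (\ref{eq:all}) and take $x=1/(10C)$, with $C$ from Proposition
\ref{prop:all}. Maps with at most $x\log n$ states eventually have
$nH(\Phi)-L_n(\Phi)\le n^{9/10}$. All other maps have
$\Cost_n(\Phi)\ge n\log m-o(n)\ge nH(\Phi)-o(n)$. So Proposition
\ref{prop:gen} applies. The penalty $k^kn^{5/6}$ satisfies (\ref{eq:gap})
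with $k_1=k_0$ and $\Delta(n,k)=e^{Ck}n^{4/5}$, which proves the last
claim.

Conversely, suppose that
$\pen(n,\lceil x\log n\rceil)\le(\log m-3\eta)n$ for some $x,\eta>0$ and
infinitely many $n$. Let $y_t=y_{t-2}+\zeta_t$ modulo $m$, with
$y_{-1}=y_0=0$. The $\zeta_t$ are i.i.d., equal to $0$ with probability
$1-\eps$ and otherwise uniform on the nonzero residues. Choose
$0<\eps\le e^{-4m^2/x}$ so small that their entropy $h_\eps$ is below
$\eta$.

Let $\Psi_0$ remember $t$ modulo $M$ and $y_t$, and also $y_{t-1}$ when
$M$ divides $t$. For large $M$,
$H(\Psi_0)=\log m-(\log m-h_\eps)/M$ lies strictly between $\log m-\eta$
and $\log m$. For $j\ge1$, let $\Psi_j$ remember $(y_{t-1},y_t)$ and the
current number of consecutive nonzero $\zeta_t$. When that number reaches
$j$, it switches forever to remembering $y_t$ alone. It has at most
$m^2j+m$ states and $H(\Psi_j)=\log m$.

For $j=\lfloor x\log n/(2m^2)\rfloor$ the switch occurs by time $n$ with
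probability at most $n\eps^j\to0$. Along our values of $n$ we thus have
$\Cost_n(\Psi_j)\le(\log m-2\eta)n<\Cost_n(\Psi_0)$ with probability
tending to one. In the class $\{\Psi_0,\Psi_1,\dots\}$ a map with
$H=\log m$ is therefore selected infinitely often, almost surely.

Finally, if $(\log f(k))/k\to\infty$, then $f(\lceil x\log n\rceil)\ge n$
eventually. If $f(k)\le e^{Ak}$ for some $A>0$ and infinitely many $k$,
then (\ref{eq:all}) fails at $x=1/(2A)$.
\end{proof}

\paradot{The Need for Mixing}
Ergodicity of the source is enough for finite classes. For infinite
classes it is not, however large the penalty.

\begin{proposition}[no penalty for all ergodic sources]
For every penalty there are a stationary ergodic source on eight letters
and a class of bounded-memory maps with $\limsup_nH(\hat\Phi_n)>H^*$
almost surely.
\end{proposition}

\begin{proof}
Take stationary versions of $b$ and $z$, and let $r_t$ be the full number
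of trailing zeros of $b$ at time $t$. For $j\ge10$ let $A^j$ be a
stationary chain of signs with $\Pr(A^j_t=1)=1/4$, redrawn at each step
with probability $\eps_j>0$. For $j<10$ let $A^j$ be i.i.d.\ uniform
signs. Take all these processes independent, and put $a_t=A_t^{r_t}$. The
source is a factor of a product of mixing processes, so it is ergodic.
Every gated map has $H_c\ge2\log2-2^{-10}$.

Let $\Psi_0$ be the gated map that is open when $b_t=1$. For $j\ge10$,
let the controller of $\Psi_j$ store the last $M_j$ pairs $(b,a)$,
initially with $b=0$. Its gate is open if the stored bits contain $10^j$
and $a=1$ at the end of the last occurrence. By (\ref{eq:risk}),
\[
 -2^{-10}\le H(\Psi_0)-(3\log2-\gamma/2)\le0,\qquad
 H(\Psi_j)\ge3\log2-\gamma/4-2^{-10}.
\]
So $H(\Psi_j)>H(\Psi_0)+\gamma/8$. Choose $M_j$ so that the stored bits
contain $10^j$ with stationary probability above $7/8$. Next choose
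$n_j\ge j$ so that $\pen(n_j,|\Psi_j|)\le\gamma n_j/8$ and so that, with
probability at least $1-2^{-j}$, the sum of $\xi_{t+1}$ over the times
$t<n_j$ with this property is at least $7\gamma n_j/8$. These choices
involve only $b$ and $z$. Finally choose $\eps_j$ so that $A^j_t=1$ for
all $1\le t\le n_j$ with probability at least $1/8$.

By the two Borel--Cantelli lemmas, almost surely both events occur for
infinitely many $j$. For these $j$, (\ref{eq:fit}) gives
$\Cost_{n_j}(\Psi_j)\le(3\log2-3\gamma/4)n_j$. This is eventually below
$\Cost_{n_j}(\Psi_0)$, so the class $\{\Psi_0,\Psi_{10},\Psi_{11},\dots\}$
has the required property.
\end{proof}

\section{Prediction With Side Information}\label{sec:Side}

Let the machines now read pairs $(x_t,y_t)\in\X\times\Y$. Put
$m=|\X||\Y|$ and impose the assumptions on the source of pairs. The case
$|\X|=1$ is allowed. Write $\hat H_n$ for empirical conditional entropy
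over the first $n$ edges. Two natural replacements for $L_n$ are
\[
 n\hat H_n(y_t|s_{t-1})\qquad\mbox{and}\qquad
 n\hat H_n(s_t|s_{t-1})+n\hat H_n(y_t|s_t).
\]
The first charges only for predicting $y$. The second is the data term
of $\OCost$. In each case let $H(\Phi)$ be the limit of the data term
divided by $n$.

\begin{theorem}
For both criteria, statements 1, 3 and 4 of Theorem \ref{thm:main} hold
with $2C_m$ in place of $C_m$. The sufficient conditions of Theorem
\ref{thm:all} hold with $2\log m$ in place of $\log m$.
\end{theorem}

\begin{proof}
Each entropy concerns a pair of functions of the edge, and each value of
the conditioning variable occurs with at most $m$ values of the other.
This is all that the proof of Lemma \ref{lem:ent} uses. Passing to a
function of the edge does not increase $\dist$. So the bounds of
Propositions \ref{prop:dev} and \ref{prop:all}, and the bound on
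$H(\Phi)$, are at most doubled. The proofs use nothing else about $L_n$.
\end{proof}

Without side information the lower bounds also apply to $\OCost$, since
it equals $\Cost$ on maps whose state determines the last symbol. In
particular Corollary \ref{cor:log} holds for $\OCost$ unchanged.

\section{Conclusions}\label{sec:Conc}

The consistency theory of \cite{HS10} extends from finite to arbitrary
classes of maps, with no assumption that the class contains the truth.
With bounded memory, $n$ observations support a reliable choice among
machines with $o(\sqrt{n/\log n})$ states. Without it, $\Cost$ is reliable
only up to $o(\log n)$ states. Our lower bounds concern the worst class,
and particular classes such as suffix trees may admit smaller penalties.
We have not determined the best constant in Theorem \ref{thm:main}, nor
treated an agent whose changing policy destroys the mixing of the data.

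\begin{small}
\begin{thebibliography}{PRS63}

\bibitem[CS00]{CS00}
I.~Csisz\'ar and P.~C. Shields.
The consistency of the BIC Markov order estimator.
{\em Annals of Statistics}, 28:1601--1619, 2000.

\bibitem[Deb20]{Deb20}
{\L}.~D\c{e}bowski.
Bounds for algorithmic mutual information and a unifilar order estimator.
arXiv:2011.12845, 2020.

\bibitem[GB03]{GB03}
E.~Gassiat and S.~Boucheron.
Optimal error exponents in hidden Markov models order estimation.
{\em IEEE Transactions on Information Theory}, 49:964--980, 2003.

\bibitem[GL07]{GL07}
P.~Gr\"unwald and J.~Langford.
Suboptimal behavior of Bayes and MDL in classification under
misspecification. {\em Machine Learning}, 66:119--149, 2007.

\bibitem[GL11]{GL11}
A.~Garivier and M.~Lerasle.
Oracle approach and slope heuristic in context tree estimation.
arXiv:1111.2191, 2011.

\bibitem[Gor69]{Gor69}
M.~I. Gordin.
The central limit theorem for stationary processes.
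{\em Soviet Mathematics Doklady}, 10:1174--1176, 1969.

\bibitem[HS10]{HS10}
M.~Hutter and P.~Sunehag.
Consistency of feature Markov processes. arXiv:1007.2075, 2010.

\bibitem[Hut09]{Hut09}
M.~Hutter.
Feature reinforcement learning: Part I. Unstructured MDPs.
{\em Journal of Artificial General Intelligence}, 1:3--24, 2009.

\bibitem[IT97]{IT97}
Y.~Ishigami and S.~Tani.
VC-dimensions of finite automata and commutative finite automata with $k$
letters and $n$ states. {\em Discrete Applied Mathematics}, 74, 1997.

\bibitem[KR81]{KR81}
J.~C. Kieffer and M.~Rahe.
Markov channels are asymptotically mean stationary.
{\em SIAM Journal on Mathematical Analysis}, 12:293--305, 1981.

\bibitem[Leh18]{Leh18}
L.~Leh\'ericy.
Nonasymptotic control of the MLE for misspecified nonparametric hidden
Markov models. arXiv:1807.03997, 2018.

\bibitem[Mei00]{Mei00}
R.~Meir.
Nonparametric time series prediction through adaptive model selection.
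{\em Machine Learning}, 39:5--34, 2000.

\bibitem[Nis88]{Nis88}
R.~Nishii.
Maximum likelihood principle and model selection when the true model is
unspecified. {\em Journal of Multivariate Analysis}, 27:392--403, 1988.

\bibitem[PRS63]{PRS63}
M.~Perles, M.~O. Rabin and E.~Shamir.
The theory of definite automata.
{\em IEEE Transactions on Electronic Computers}, 12:233--243, 1963.

\bibitem[SW96]{SW96}
C.-Y. Sin and H.~White.
Information criteria for selecting possibly misspecified parametric
models. {\em Journal of Econometrics}, 71:207--225, 1996.

\bibitem[Tsy09]{Tsy09}
A.~B. Tsybakov.
{\em Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Yu94]{Yu94}
B.~Yu.
Rates of convergence for empirical processes of stationary mixing
sequences. {\em Annals of Probability}, 22:94--116, 1994.

\end{thebibliography}
\end{small}

\end{document}
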